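# THE RATE OF THE REGULARIZED CONDITIONAL GRADIENT METHOD FOR SINGULARLY PERTURBED SYSTEMS WITH POLYHEDRAL CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We ask how much a singular perturbation $\varepsilon$ slows down the regularized conditional gradient method in linear-convex optimal control. Let the control set be a polytope in general position, and let the gradient of the terminal cost in the fast states stay away from zero at the solution. For $m\ge2$ fast states with extreme decay rates $\lambda\le\Lambda$, we obtain the ratio $1-c\varepsilon^\gamma$, where $\gamma=\max\{1-1/(m-1),\,1-2\lambda/\Lambda\}$. A logarithmic factor may be lost if the fast matrix is not diagonalizable. When the control set is a cube, the exponent is exact in the worst case over targets and initial controls. For a quadratic problem on a cube, with analytic coefficients and a simple slowest mode, almost every fixed target has exponent $0$ or $1$.

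**1.** Dmitriev, Dontchev and Veliov [1] added a quadratic term to the auxiliary problem of the conditional gradient method and applied the result to systems with slow and fast states. They proved geometric convergence, with ratio $1-c$ if the terminal cost does not contain the fast states, $1-c\varepsilon^{1/2}$ if it is linear in them, and $1-c\varepsilon$ in general. These are upper estimates, obtained from the norm of the control-to-state operator. To our knowledge they have been neither improved nor shown to be exact. Does the slowdown occur, and what determines its size?

Constraints are known to help this kind of method. Levitin and Polyak [2] proved geometric convergence on strongly convex sets when the gradient does not vanish. Dunn [3] replaced strong convexity by a growth condition at the solution, and Kunisch and Walter [4] extended this to generalized conditional gradient methods. Exact rates on uniformly convex sets are studied in [5]. On a fixed time interval, the zeros of the switching function govern the convexity of reachable sets [6] and the convergence of gradient projection [7]; see also [8]. We use these ideas, but the cited works do not follow the constants as $\varepsilon\to0$. In the fast time the interval becomes infinite, and the switching function may decay faster than the influence of the control. This brings the eigenvalues into the answer.

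Theorem 1 gives the improved rate for polytopes in general position. Theorem 2 shows that for a cube its exponent is exact for every such system. Theorem 3 concerns a quadratic terminal cost with a fixed target. Under the assumptions stated there, the ratio $1-c\varepsilon$ is exact inside the limit reachable set, while convergence is uniform in $\varepsilon$ for almost every target outside it. An example shows that every intermediate exponent occurs for a problem with fixed data.

**2.** Let $U\subset R^r$ be convex and compact, and let $\mathcal U$ be the set of measurable functions $u:[0,1]\to U$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2$. Let $J$ be a differentiable functional such that $J(u)-\mu_0\|u\|^2$ is convex, $\mu_0>0$. Denote its minimizer on $\mathcal U$ by $\hat u$, and put $E(u)=J(u)-J(\hat u)$.

Fix $\mu\in(0,\mu_0)$. With exact computations, a step $u\mapsto u^+$ of the method of [1] is
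$$\bar u=\arg\min_{v\in\mathcal U}\{\langle J'(u),v-u\rangle+\mu\|v-u\|^2\},\qquad d=\bar u-u,\qquad u^+=u+\alpha d,$$
where $\alpha$ minimizes $J(u+\alpha d)$ on $[0,1]$. Let $u_{k+1}=u_k^+$. The *ratio* $q$ of the method is the infimum of those $q'>0$ for which there is $M$ with
$$E(u_k)\le M(q')^kE(u_0)\quad\text{for all }k\text{ and all }u_0\in\mathcal U.$$

Let $-G(u)$ be the minimal value in the problem defining $\bar u$, and put $\xi=J'(u)+2\mu d$. Optimality of $\bar u$ means that
$$\xi(t)^T(v-\bar u(t))\ge0\quad\text{for all }v\in U\text{ and a.e. }t.\tag{1}$$
Comparison with $\hat u$ and a direct computation give
$$E(u)\le G(u)=\mu\|d\|^2+\langle\xi,-d\rangle,\qquad \langle\xi,-d\rangle\ge0.\tag{2}$$
The first lemma is standard; compare [4, Proposition 4.2].

Lemma 1. *Let $K\ge1$ and $J(u+\alpha d)\le J(u)+\alpha\langle J'(u),d\rangle+\frac12\alpha^2KG(u)$ for $\alpha\in[0,1]$. Then $E(u^+)\le(1-\frac1{2K})E(u)$.*

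Proof. Take $\alpha=1/K$ and use $\langle J'(u),d\rangle\le-G(u)$ together with (2). ∎

For lower estimates we transfer the classical zigzag of steepest descent (see [9]) to the constrained iteration.

Lemma 2. *Let $U=[-1,1]^r$, $\mu<1/2$ and $J(u)=\frac12\|u\|^2+\frac12|Tu-a|^2$. Here $Tu=\int_0^1T(t)u(t)\,dt$, where $T(t)$ is a bounded measurable $m\times r$ matrix with columns $T_i(t)$. Put $v(t)=-T(t)^T(T\hat u-a)$ and suppose that*
$$|v_i(t)|\ne1\quad\text{a.e.},\qquad i=1,\dots,r.\tag{3}$$
*Then*
$$1-q\le\frac4{1+S/m},\qquad S=\sum_i\int_{\{|v_i|<1\}}|T_i(t)|^2dt.$$

Proof. We may assume $S>0$. Let sat denote the projection onto $U$. Then $\hat u=\operatorname{sat}v$ and $\sigma:=J'(\hat u)=\hat u-v$. With $H=I+T^*T$ we have
$$E(u)=\langle\sigma,u-\hat u\rangle+\tfrac12\langle H(u-\hat u),u-\hat u\rangle.\tag{4}$$
Let $P$ multiply the $i$-th component of a control by the indicator of $\{|v_i|<1\}$. Given $h=Ph\ne0$, say that a family $u^\delta\in\mathcal U$ has *direction* $h$ if, as $\delta\downarrow0$,
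$$(u^\delta-\hat u)/\delta\to h\ \text{ in }L_2,\qquad\langle\sigma,u^\delta-\hat u\rangle=o(\delta^2).$$
The family $\operatorname{sat}(\hat u+\delta h)$ is an example. We claim that $(u^\delta)^+$ then has direction
$$h^+=h-\tau PHh,\qquad\tau=\|PHh\|^2/\langle HPHh,PHh\rangle\in(0,1],$$
provided $h^+\ne0$.

Put $x=u^\delta-\hat u$. Then
$$\bar u^\delta=\operatorname{sat}\Big(\hat u-\frac\sigma{2\mu}+x-\frac{Hx}{2\mu}\Big).$$
By (3), the $i$-th component of $\hat u-\sigma/(2\mu)$ lies in $(-1,1)$ where $|v_i|<1$, and outside $[-1,1]$ almost everywhere else. Since sat is Lipschitz, dominated convergence gives
$$(\bar u^\delta-\hat u)/\delta\to h-PHh/(2\mu),\qquad d^\delta/\delta\to-PHh/(2\mu).$$
By the optimality of $\hat u$ and by (1),
$$0\le\langle\sigma,\bar u^\delta-\hat u\rangle\le\langle Hx+2\mu d^\delta,\hat u-\bar u^\delta\rangle=o(\delta^2).$$
The last equality holds because the two factors, divided by $\delta$, converge to elements of the kernel and of the range of $P$, respectively.

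By (4), the quadratic polynomials $\alpha\mapsto\delta^{-2}E(u^\delta+\alpha d^\delta)$ therefore converge to a strictly convex quadratic polynomial with minimizer $2\mu\tau\in(0,1)$. Hence the step lengths converge to $2\mu\tau$. Since $(u^\delta)^+$ is a convex combination of $u^\delta$ and $\bar u^\delta$, the claim follows.

The range of $P$ is infinite-dimensional. The operator $TP$ has rank at most $m$ and squared Hilbert–Schmidt norm $S$. So $PHP$ has unit eigenvectors $h_1,h_2$ with eigenvalues $1$ and $\kappa\ge1+S/m$. For $h=h_1\pm h_2/\kappa$ we find
$$\tau=\frac2{\kappa+1},\qquad h^+=\frac{\kappa-1}{\kappa+1}\,(h_1\mp h_2/\kappa).$$
Start from a family with this direction. For each fixed $k$ we get $E(u_k^\delta)/E(u_0^\delta)\to\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}$. Thus $q\ge\big(\frac{\kappa-1}{\kappa+1}\big)^2\ge1-4/\kappa$. ∎

**3.** We turn to the system considered in [1]:
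$$\dot y=A_1(t)y+A_2(t)z+B_1(t)u,\qquad y(0)=y^\circ\in R^n,\tag{5a}$$
$$\varepsilon\dot z=\varepsilon A_3(t)y+A_4(t)z+B_2(t)u,\qquad z(0)=z^\circ\in R^m.\tag{5b}$$
The matrices are continuous on $[0,1]$ and each $A_4(t)$ is Hurwitz. Put $A=A_4(1)$ and $B=B_2(1)$. We assume in addition that $B\neq0$ and
$$|A_4(t)-A|+|B_2(t)-B|\le C(1-t).$$
Throughout, $\varepsilon$ is sufficiently small, and $c,C$ denote positive constants independent of $\varepsilon$. We use the reversed fast time $s=(1-t)/\varepsilon$ and write
$$w(s)=|e^{As}|,\qquad Xd=\int_0^{1/\varepsilon}e^{As}B\,d(1-\varepsilon s)\,ds.$$

Lemma 3. *The solution of (5ab) with control $d$ and zero initial conditions satisfies*
$$\|y\|_{L_\infty}\le C\|d\|_{L_1},\qquad\|z\|_{L_i}\le C\|d\|_{L_i}\quad(i=1,2,\infty),$$
$$|z(1)-Xd|\le C\min\{\|d\|_{L_1},\ \varepsilon\|d\|_{L_\infty}\}.$$
*The solution with zero control and initial state $(y^\circ,z^\circ)$ is uniformly bounded and has $z(1)=O(\varepsilon)$.*

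Proof. The fundamental matrix of $\varepsilon\dot z=A_4(t)z$ is bounded by $Ce^{-c(t-\tau)/\varepsilon}$ for $t\ge\tau$; see [1, (6)]. Young's inequality gives, on every interval $[0,t]$,
$$\|z\|_{L_i}\le C(\varepsilon\|y\|_{L_i}+\|d\|_{L_i}).$$
The case $i=1$, equation (5a) and Gronwall's lemma yield the bound for $y$, and then the bounds for $z$. The free motion is treated in the same way.

Next write (5b) as $\varepsilon\dot z=Az+Bd+\psi$. Here $|\psi|\le C\varepsilon(1+s)(|y|+|z|+|d|)$, so
$$|z(1)-Xd|\le C\int_0^1(1+s)w(s)(|y|+|z|+|d|)\,dt.$$
The weight $(1+s)w(s)$ is bounded, and its integral with respect to $t$ is $O(\varepsilon)$. ∎

In particular, admissible trajectories are uniformly bounded. Their endpoints $z(1)$ lie within $C\varepsilon$ of the convex compact set
$$\mathcal R=\Big\{\int_0^\infty e^{As}Bu(s)\,ds:\ u(s)\in U\Big\},$$
the limit reachable set of Dontchev and Veliov [10].

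Let $\lambda$ and $\Lambda$ be the least and the greatest of the numbers $-\operatorname{Re}\zeta$, where $\zeta$ runs over the eigenvalues of $A$. Define
$$\nu=\max\{1,m-1\},\qquad\theta=\min\Big\{\frac1\nu,\frac{2\lambda}\Lambda\Big\},\qquad\gamma=1-\theta.$$
Put $\ell(\eta)=1$ if $A$ is diagonalizable over the complex numbers or if $\Lambda<2\nu\lambda$. Otherwise put $\ell(\eta)=(1+|\log\eta|)^{3m}$. Let $\Pi$ be the spectral projection of $A^T$ corresponding to the eigenvalues with real part $-\lambda$.

Fix $b\in R^m$ such that $(A,b)$ is controllable, and set $\varphi_p(s)=p^Te^{As}b$. For measurable $\chi:[0,\infty)\to[0,1]$ define
$$Q(\chi;p,\eta)=\int_{\{|\varphi_p|>\eta\}}|\varphi_p|\chi\,ds+\eta\int_0^\infty\chi^2ds.$$
The following inequality is the main estimate of the paper.

Lemma 4. *For all such $\chi$, all $|p|=1$ and all $\eta\in(0,1]$,*
$$\Big(\int_0^\infty w\chi\,ds\Big)^2\le C\ell(\eta)\,\eta^{-\gamma}Q(\chi;p,\eta).$$

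Proof. We may assume $0<Q<\infty$.

*Step 1: sublevel sets.* Let $Z$ be a compact set of unit vectors. Suppose that for $\zeta\in Z$ the zeros of $\varphi_\zeta$ in $[0,1]$ have multiplicity at most $k$, where $k\ge1$. Then
$$\operatorname{meas}\{s\in[0,1]:|\varphi_\zeta(s)|\le\tau\}\le C\min\{1,\tau^{1/k}\},\qquad\zeta\in Z,\ \tau>0.\tag{6}$$
To see this, cover $Z\times[0,1]$ by finitely many products of a neighbourhood and an interval, on each of which some derivative of order at most $k$ is bounded away from zero. If that order is zero, the piece contributes nothing for small $\tau$. Otherwise use the classical fact that $|\varphi^{(i)}|\ge1$ on an interval implies $\operatorname{meas}\{|\varphi|\le\tau\}\le C_i\tau^{1/i}$ there [11]. By controllability, (6) holds on the whole unit sphere with $k=\nu$.

*Step 2: one interval.* Let $Q_I$ be the part of $Q$ coming from an interval $I$. Suppose that $\operatorname{meas}\{s\in I:|\varphi_p|\le\tau\}\le K\tau$ for all $\tau\ge\eta$. Then
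$$\int_I\chi\,ds\le2\sqrt{KQ_I}.\tag{7}$$
Indeed, if $Q_I\ge K\eta^2$, split $I$ at the level $|\varphi_p|=\tau=\sqrt{Q_I/K}$. This bounds the integral by $K\tau+Q_I/\tau$. If $Q_I<K\eta^2$, split at the level $\eta$. The lower part is at most $\sqrt{K\eta}\sqrt{Q_I/\eta}$, and the upper part is at most $Q_I/\eta\le\sqrt{KQ_I}$.

*Step 3: summation.* Put $p_j=e^{A^Tj}p$ for $j=0,1,\dots$, so that $\varphi_p(j+s)=\varphi_{p_j}(s)$. Suppose that (6) holds for $p_j/|p_j|$ with $k=k_j$ and a common constant. Then (7) applies on $[j,j+1]$ with $K=C\eta^{-1}\min\{1,(\eta/|p_j|)^{1/k_j}\}$. The Cauchy–Schwarz inequality gives, for sums over any set of indices,
$$\Big(\sum_j\int_j^{j+1}w\chi\,ds\Big)^2\le\frac{CQ}\eta\sum_jW_j,\qquad W_j=w(j)^2\min\{1,(\eta/|p_j|)^{1/k_j}\}.\tag{8}$$
Our aim is the bound $\sum W_j\le C\ell(\eta)\eta^\theta$. We have
$$w(j)\le C(1+j)^{m-1}e^{-\lambda j},\qquad|p_j|^{-1}\le C(1+j)^{m-1}e^{\Lambda j},$$
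and the polynomial factors can be omitted if $A$ is diagonalizable. Put $N=\Lambda^{-1}\log(1/\eta)$, and first take $k_j=\nu$.

Bound the minimum in $W_j$ by $(\eta/|p_j|)^\theta$ for $j\le N$, and by $1$ for $j>N$. Since $\theta\Lambda\le2\lambda$, this gives $\sum W_j\le C(1+N)^{3m}\eta^\theta$ for every $A$.

If $\Lambda<2\nu\lambda$, the series $\sum w(j)^2|p_j|^{-1/\nu}$ is bounded uniformly in $p$. Hence $\sum W_j\le C\eta^{1/\nu}=C\eta^\theta$.

If $A$ is diagonalizable and $k_j=k$ with $\Lambda>2k\lambda$, then
$$\sum W_j\le C\eta^{1/k}\sum_{j\le N}e^{(\Lambda/k-2\lambda)j}+C\sum_{j>N}e^{-2\lambda j}\le C\eta^{2\lambda/\Lambda}.\tag{9}$$
With $k=\nu$ this settles the diagonalizable case with $\Lambda>2\nu\lambda$.

*Step 4: $A$ diagonalizable and $\Lambda=2\nu\lambda$.* Here $m\ge2$ and $\nu=m-1$. For $0\ne\zeta\in\ker\Pi$, the function $\varphi_\zeta$ is a nonzero solution of a linear differential equation of order at most $m-1$. Its zeros thus have multiplicity at most $\nu-1$. By compactness there is $\beta>0$ such that the same is true on $[0,1]$ for all unit $\zeta$ with $|\Pi\zeta|\le\beta$.

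Let $j_0\le\infty$ be the first index with $|\Pi p_j|>\beta|p_j|$. For $j\ge j_0$,
$$|p_j|\ge c|\Pi p_j|\ge ce^{-\lambda(j-j_0)}|\Pi p_{j_0}|\ge ce^{-\lambda(j-j_0)-\Lambda j_0}.$$
With $k_j=\nu$ this gives $W_j\le C\eta^\theta e^{-(2-1/\nu)\lambda(j-j_0)}$. These terms sum to at most $C\eta^\theta$.

For $j<j_0$ and $m\ge3$, use (9) with $k=\nu-1$.

For $m=2$ the functions $\varphi_\zeta$ just considered have no zeros in $[0,1]$. Hence $|\varphi_p(s)|\ge ce^{-2\lambda s}$ on $[0,j_0)$, and we estimate $\int_0^{j_0}w\chi\,ds$ directly, in three parts.

- Where $|\varphi_p|\le\eta$, the integral of $w^2$ is at most $C\eta$. By Cauchy–Schwarz this part contributes at most $C\sqrt Q$.
- Where $e^{-\lambda s}\le\sqrt Q$, the integral of $w$ is at most $C\sqrt Q$.
- At the remaining points $|\varphi_p|>\eta$ and $w\le C|\varphi_p|/\sqrt Q$. This again gives at most $C\sqrt Q$. ∎

We say that $A$ has a *simple slowest mode* if its eigenvalues with real part $-\lambda$ consist of one simple real eigenvalue or one simple conjugate pair. A vector $p$ is *regular for $b$* if $\Pi p\ne0$ and all zeros of $\varphi_p$ in $[0,\infty)$ are simple.

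Lemma 5. *Let $A$ have a simple slowest mode and let $p^\circ$ be regular for $b$. Then $(\int_0^\infty w\chi\,ds)^2\le CQ(\chi;p,\eta)$ for all $p$ in a ball around $p^\circ$, all $\eta>0$ and all $\chi$.*

Proof. The unit vectors $\zeta$ for which $\varphi_\zeta$ has only simple zeros in $[0,1]$ form an open subset $O$ of the sphere. It contains all the vectors $p_j^\circ/|p_j^\circ|$. It also contains the unit vectors in the range of $\Pi$, since this range is invariant and has dimension at most two.

Uniformly for $p$ near $p^\circ$ we have $|\Pi p_j|\ge ce^{-\lambda j}$ and $|p_j-\Pi p_j|=o(e^{-\lambda j})$. So for $p$ in a small ball, all $p_j/|p_j|$ lie in one compact subset of $O$. We may take $k_j=1$ in (8). Since $w(j)\le Ce^{-\lambda j}$, this gives $W_j\le C\eta e^{-\lambda j}$. ∎

**4.** Consider the problem
$$J(u)=g(x(1))+\int_0^1f(x(t),u(t),t)\,dt\to\min,\qquad u\in\mathcal U,\tag{10}$$
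where $x=(y,z)$ solves (5ab). The function $g$ is convex, and $g'$ is Lipschitz with constant $L>0$. The function $f-\mu_0|u|^2$ is convex in $(x,u)$. The functions $f,f'_x,f'_u$ are continuous, and the last two are Lipschitz in $(x,u)$ uniformly in $t$.

A polytope $U$ is in *general position* if, for every edge direction $h$, either $Bh=0$ or $(A,Bh)$ is controllable. This is essentially Pontryagin's condition. Denote the ratio of the method by $q_\varepsilon$ and put
$$p(u)=g'_z(x(1)),\qquad\hat p_\varepsilon=p(\hat u),\qquad\omega(\rho)=\varepsilon^\gamma(\varepsilon+\rho)^{1-\gamma}.$$

Theorem 1. *Let $U$ be a polytope in general position.*

(a) *We have $1-q_\varepsilon\ge c\,\omega(|\hat p_\varepsilon|)/\ell(\varepsilon)$.*

(b) *If $|\hat p_\varepsilon|\ge\rho_*>0$, then, with $c$ depending on $\rho_*$,*
$$E(u_k)\le\big(1-c\,\varepsilon^\gamma/\ell(\varepsilon)\big)^kE(u_0)\quad\text{for all }k\text{ and }u_0\in\mathcal U.$$

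(c) *Let $A$ have a simple slowest mode. Let $\hat p_\varepsilon$ converge to a vector which is regular for every nonzero $Bh$, where $h$ is an edge direction. Then $E(u_k)\le(1-c)^kE(u_0)$ for all $k$ and $u_0\in\mathcal U$.*

*In* (a) *and* (b) *the constants depend on $g$ only through bounds for $L$ and $|g'(0)|$.*

By Lemma 3, the hypothesis of (b) holds whenever $g'_z$ has no zero in $R^n\times\mathcal R$.

Proof. Fix $u\ne\hat u$ and write $p=p(u)$, $G=G(u)$. The derivatives of $f$ and $g$ are bounded along admissible trajectories. Lemma 3 therefore gives
$$J'(u)(t)=\varepsilon^{-1}B^Te^{A^Ts}p+O(1)\quad\text{uniformly in }t,\tag{11}$$
$$J(u+\alpha d)\le J(u)+\alpha\langle J'(u),d\rangle+C\alpha^2(\|d\|^2+|Xd|^2).\tag{12}$$
By (2), Lemma 1 applies with $K=C(1+|Xd|^2/G)$. Clearly $|Xd|^2\le C\|d\|^2/\varepsilon$ and $|Xd|\le C$. Since $E$ is uniformly bounded on $\mathcal U$, we obtain
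$$E(u^+)\le\big(1-c\max\{\varepsilon,E(u)\}\big)E(u).\tag{13}$$

We now improve the estimate of $Xd$. Let $h$ run over the unit vectors parallel to edges of $U$, with both signs. Each tangent cone of a polytope is generated by those $h$ which it contains. By Carathéodory's theorem, $-d(t)$ is a nonnegative combination of linearly independent such vectors from the tangent cone at $\bar u(t)$. Taking the first suitable subset from a fixed list makes the coefficients measurable. Thus, with a constant $M$ depending only on $U$,
$$-d(t)=M\sum_h\chi_h(s)h,\qquad0\le\chi_h(s)\le\min\{1,C|d(t)|\}.$$
Put $\chi_h=0$ for $s>1/\varepsilon$. By (1), $\xi(t)^Th\ge0$ wherever $\chi_h>0$. Hence
$$G=\mu\|d\|^2+M\sum_h\int_0^1\chi_h|\xi^Th|\,dt,\qquad|Xd|\le C\sum_{Bh\ne0}\int_0^\infty w\chi_h\,ds.$$

Take $b=Bh\ne0$. By (11) there is a constant $C_0$ with $|\xi^Th-\varepsilon^{-1}\varphi_p(s)|\le C_0/2$. So $|\xi^Th|\ge|\varphi_p|/(2\varepsilon)$ wherever $|\varphi_p|>C_0\varepsilon$. Passing to the variable $s$, we find
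$$G\ge c\,Q(\chi_h;p,C_0\varepsilon).\tag{14}$$
If $|p|\ge C_0\varepsilon$, the right-hand side equals $c|p|\,Q(\chi_h;p/|p|,\eta)$ with $\eta=C_0\varepsilon/|p|\in[c\varepsilon,1]$. Lemma 4 then gives
$$|Xd|^2\le C\ell(\varepsilon)\varepsilon^{-\gamma}|p|^{\gamma-1}G.$$
If $|p|<C_0\varepsilon$, then $\omega(|p|)\le C\varepsilon$ and we use (13). In both cases
$$E(u^+)\le\big(1-c\,\omega(|p(u)|)/\ell(\varepsilon)\big)E(u).\tag{15}$$

It remains to compare $p(u)$ with $\hat p_\varepsilon$. Let $\hat x$ be the optimal trajectory. Optimality of $\hat u$, convexity of $f$ and the standard inequality for convex functions with Lipschitz gradient give
$$E(u)\ge g(x(1))-g(\hat x(1))-g'(\hat x(1))^T(x(1)-\hat x(1))\ge\frac{|p(u)-\hat p_\varepsilon|^2}{2L}.\tag{16}$$

By (13) and (16), $|p(u_k)|\ge|\hat p_\varepsilon|/2$ after a number of steps which does not depend on $u_0$. Then (15) proves (a).

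For (b), use (15) if $|p(u)|\ge\rho_*/2$. Otherwise $E(u)\ge\rho_*^2/(8L)$ by (16), and (13) applies.

For (c), if $p(u)$ lies in all the balls supplied by Lemma 5, then (14) gives $|Xd|^2\le CG$, and Lemma 1 applies with $K=C$. Otherwise $E(u)\ge c$ by (16), and we use (13). ∎

Remark. If $g(y,z)=g_0(y)+p^Tz$, the term $|Xd|^2$ is absent from (12). The convergence is then uniform in $\varepsilon$ for every convex compact $U$. So the factor $\varepsilon^{1/2}$ of [1] can be removed.

For the lower estimates we keep the system (5ab) arbitrary and take
$$J(u)=\tfrac12|z(1)-a|^2+\tfrac12\|u\|^2,\qquad U=[-1,1]^r,\qquad\mu<\tfrac12.\tag{17}$$
We call $a$ the target. Let $\pi(a)$ be the point of $\mathcal R$ nearest to $a$. Then
$$\hat p_\varepsilon\to\pi(a)-a\quad\text{uniformly for bounded }a.\tag{18}$$
Indeed, controls supported in $[1-\sqrt\varepsilon,1]$ show that $J(\hat u)\le\frac12|\pi(a)-a|^2+O(\sqrt\varepsilon)$. On the other hand, $\hat z(1)=a+\hat p_\varepsilon$ is within $C\varepsilon$ of some $z'\in\mathcal R$, and $|z'-a|^2\ge|\pi(a)-a|^2+|z'-\pi(a)|^2$.

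Theorem 2. *Consider (17) with $m\ge2$. There are $\rho_0,C>0$ such that, for every small $\varepsilon$ and every $\rho\in(0,\rho_0]$, some target with $|a|\le C$ satisfies*
$$\rho\le|\hat p_\varepsilon|\le2\rho,\qquad1-q_\varepsilon\le C\omega(\rho).$$
*If the cube is not in general position, one can achieve $1-q_\varepsilon\le C\varepsilon$. If it is in general position, then for every sufficiently small fixed $\rho_1>0$,*
$$c\,\varepsilon^\gamma/\ell(\varepsilon)\le\inf\{1-q_\varepsilon:\ \rho_1\le\operatorname{dist}(a,\mathcal R)\le1/\rho_1\}\le C\varepsilon^\gamma.\tag{19}$$

Proof. By Lemma 3, $z(1)$ is the sum of the free motion and $\int_0^1T(t)u(t)\,dt$, where
$$T(t)=\varepsilon^{-1}e^{As}B+O(1)\quad\text{uniformly in }t.$$
The vector $p=\hat p_\varepsilon$ can be prescribed. Take $u=\operatorname{sat}(-T^Tp)$ and $a=z(1)-p$; then $u$ satisfies the optimality condition. In Lemma 2 we have $v=-T^Tp$. For a given direction of $p$, condition (3) fails for at most countably many lengths. Choose a length in $[\rho,2\rho]$ for which it holds.

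Let $b$ be a nonzero column of $B$, with index $i$, and define $\varphi_p$ as before. Put
$$D=\{s\in[0,1/\varepsilon]:|\varphi_p(s)|\le\varepsilon/2\}.$$
Since $v_i=-\varepsilon^{-1}\varphi_p+O(|p|)$, we have $|v_i|<1$ on $D$ if $\rho_0$ is small. Thus $S\ge(2\varepsilon)^{-1}\int_D|e^{As}b|^2ds-C$. As also $S\ge0$, Lemma 2 gives
$$(1-q_\varepsilon)\int_D|e^{As}b|^2ds\le C\varepsilon.\tag{20}$$

If general position fails, choose $b$ with $(A,b)$ not controllable, and take $p$ orthogonal to all $A^jb$. Then $D=[0,1/\varepsilon]$ and $1-q_\varepsilon\le C\varepsilon\le C\omega(\rho)$.

Otherwise put $\eta=\varepsilon/(\varepsilon+\rho)$. Then $\rho\eta\le\varepsilon$ and $\omega(\rho)=\varepsilon\eta^{-\theta}$. We need a direction for which the integral in (20) is at least $c\eta^\theta$.

If $\theta=1/\nu$, take $p$ orthogonal to $b,Ab,\dots,A^{m-2}b$. Then $|\varphi_p(s)|\le C\rho s^\nu$ on $[0,1]$. So $D\supset[0,c\eta^{1/\nu}]$, which suffices.

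If $\theta=2\lambda/\Lambda$, take $p$ along the nonzero real part of an eigenvector of $A^T$ whose eigenvalue has real part $-\Lambda$. Then $|\varphi_p(s)|\le C\rho e^{-\Lambda s}$. So $D\supset[s_0,s_0+1]$, where $s_0=\Lambda^{-1}\log(C/\eta)=O(|\log\varepsilon|)$. By controllability, $b$ is orthogonal to no eigenvector of $A^T$, and hence $|e^{As}b|\ge ce^{-\lambda s}$. The integral is at least $ce^{-2\lambda s_0}\ge c\eta^\theta$.

The left inequality in (19) follows from (18) and Theorem 1(b). For the right one take $\rho=2\rho_1$ and use (18). ∎

For diagonalizable $A$ and a cube in general position, convergence is therefore uniform in $\varepsilon$ and in the targets of (19) exactly when $m\le2$ and $\Lambda\le2\lambda$. The worst target in Theorem 2 may move with $\varepsilon$. In the next example it does not.

Example. Let $\Lambda>1$, and take (17) with $a=(0,3)$ and
$$\varepsilon\dot z_1=-z_1+u_1-u_2,\qquad\varepsilon\dot z_2=-\Lambda z_2+u_1+u_2,\qquad z(0)=0.$$
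The functional is invariant under the exchange of $u_1$ and $u_2$, so $\hat z_1(1)=0$. Hence $\hat p_\varepsilon=(0,-\rho)$ with $1\le\rho\le5$, and $v_1=v_2=\varepsilon^{-1}\rho e^{-\Lambda s}$. Condition (3) holds, and $S\ge c\varepsilon^{2/\Lambda-1}$. By Lemma 2 and Theorem 1(b), $1-q_\varepsilon$ has the exact order
$$\min\{1,\ \varepsilon^{1-2/\Lambda}\}.$$
Thus every exponent in $[0,1)$ occurs.

The last theorem shows that, under two further assumptions, only a null set of fixed targets can have an intermediate exponent.

Theorem 3. *Consider (17) with a fixed target and with the cube in general position. The constants and the admissible range of $\varepsilon$ may depend on $a$.*

(a) *If the coefficients of (5ab) are analytic on $[0,1]$ and $a\in\operatorname{int}\mathcal R$, then $c\varepsilon\le1-q_\varepsilon\le C\varepsilon$.*

(b) *If $A$ has a simple slowest mode, then for almost every $a\notin\mathcal R$ we have $E(u_k)\le(1-c)^kE(u_0)$ for all $k$ and $u_0\in\mathcal U$.*

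Proof. (a) The left inequality follows from (13). Let the closed ball of radius $2\beta$ about $a$ lie in $\mathcal R$. By Lemma 3 there is a fixed $s_1$ such that each point of this ball is within $\beta$ of $z(1)$ for some $u\in\mathcal U$ supported in $[1-\varepsilon s_1,1]$. If $\hat p_\varepsilon\ne0$, apply this to the point $a-2\beta\hat p_\varepsilon/|\hat p_\varepsilon|$. Optimality gives
$$0\le\hat p_\varepsilon^T(z(1)-a-\hat p_\varepsilon)+\langle\hat u,u-\hat u\rangle\le-\beta|\hat p_\varepsilon|+\tfrac14\|u\|^2.$$
Hence $|\hat p_\varepsilon|\le C\varepsilon$. It follows that $D\supset[s_2,1/\varepsilon]$ for a fixed $s_2$, and that $|v_i|<1$ at $t=0$ for every $i$. The functions $v_i$ are analytic, so (3) holds. Now apply (20).

(b) Put $F(a)=a-\pi(a)$. By (18) and Theorem 1(c), it suffices to show that $F(a)$ is regular for every nonzero column $b$ of $B$, for almost all $a\notin\mathcal R$. For $m=1$ every nonzero vector is regular, so let $m\ge2$.

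A vector which is not regular for $b$ lies in $\ker\Pi$ or has the form $e^{-A^Ts}\zeta$ with $\zeta\perp b,Ab$. The vectors of the second kind form an analytic image of a space of dimension $m-1$. Such an image is a countable union of compact subanalytic sets of dimension less than $m$, and hence of analytic submanifolds of dimension less than $m$ [12]. So the nonzero irregular vectors are covered by countably many compact pieces $\Gamma\not\ni0$ of smooth graphs. Each piece has a Lipschitz unit normal $\mathbf n$ satisfying
$$|(p-p')^T\mathbf n(p)|\le C|p-p'|^2,\qquad p,p'\in\Gamma.$$
We show that the compact set $\Omega=F^{-1}(\Gamma)$ is null.

Two properties of $F$ are needed. First, the projection inequality gives
$$|F(a)-F(a')|^2\le(F(a)-F(a'))^T(a-a').$$
Second, $F$ is injective outside $\mathcal R$. Indeed, $\pi(a)$ maximizes $F(a)^Tz$ over $z\in\mathcal R$. This maximizer is unique, because the switching functions of the nonzero columns of $B$ have isolated zeros.

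For $0\le\tau\le\tau_0$ define $\Phi_\tau(a)=a+\tau\mathbf n(F(a))$ on $\Omega$. If $\tau_0$ is small, then $|\Phi_\tau(a)-\Phi_\tau(a')|\ge|a-a'|/2$. Therefore $\operatorname{meas}\Phi_\tau(\Omega)\ge2^{-m}\operatorname{meas}\Omega$.

Suppose that $\Phi_\tau(a)=\Phi_{\tau'}(a')$, and put $p=F(a)$, $p'=F(a')$. Then
$$|p-p'|^2\le(p-p')^T\big(\tau'\mathbf n(p')-\tau\mathbf n(p)\big)\le2C\tau_0|p-p'|^2.$$
For small $\tau_0$ this forces $p=p'$, hence $a=a'$ and $\tau=\tau'$. So the infinitely many compact sets $\Phi_\tau(\Omega)$ are disjoint. They lie in a bounded region, and therefore $\operatorname{meas}\Omega=0$. ∎

**5.** The slowdown allowed by the estimates of [1] does occur, but its size is not set by the norm of the control-to-state operator. The full loss of a factor $\varepsilon$ appears when the fast target is reached with room to spare. A nonzero terminal gradient makes the fast adjoint variable as large as $1/\varepsilon$, and this helps the method, because it holds the control at the constraints in most of the terminal layer.

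For polytopes in general position, two sources of stiffness remain. Multiple zeros of the switching function give the exponent $1-1/(m-1)$. A tail in which the switching function has died out while the slowest mode has not gives $1-2\lambda/\Lambda$.

Our lower estimates concern the worst initial control, chosen near the solution and depending on the number of steps. They do not say that every run is slow. We have proved exactness for cubes only, and we have not determined the logarithmic factor when $A$ is not diagonalizable and $\Lambda\ge2\nu\lambda$.
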